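# Local⁺: A Distributed Stochastic Method with Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Hessian is Lipschitz, methods that query gradients at extrapolated points, such as NIGT and a variant of Adam⁺, find an $\epsilon$-stationary point with the optimal $O(\epsilon^{-7/2})$ stochastic gradients. Large-scale training computes these gradients on many machines. We determine, up to logarithmic factors, how often the machines must communicate. With $M$ machines and $K\le\epsilon^{-2}$ local steps per round, the answer is $\widetilde\Theta(K^{-1/8}\epsilon^{-7/4}+\epsilon^{-7/2}/(MK))$ rounds. The full result is tight in every parameter, allows the machines to have different objectives, and holds against all randomized algorithms. The upper bound comes from a new method, Local⁺, which adapts its extrapolation factor so that the noise of the local steps shrinks with the residual. For convex objectives, the same mechanism attains the lower bound of Woodworth, Bullins, Shamir and Srebro (2021) for Lipschitz Hessians, whose tightness they left open.

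## 1 Introduction

Liu et al. (2020) proposed Adam⁺, which averages stochastic gradients taken at extrapolated points. When the Hessian is Lipschitz, this reduces variance without evaluating any sample twice. A large-batch variant of their method uses $O(\epsilon^{-7/2})$ gradients, as does NIGT (Cutkosky & Mehta, 2020). On one machine the theory of this setting is now complete. Patitucci et al. (2025) attain $O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$, and both terms are necessary (Arjevani et al., 2020; Zhou, 2026; Zhang et al., 2026).

Large batches are computed in parallel, however, and communication between machines is often the main cost. Three questions about this cost have remained. The first is whether local steps between communications can improve on the best mini-batch method. For convex objectives without a Lipschitz Hessian, essentially nothing beats the better of mini-batching and using a single machine (Woodworth et al., 2021). The second is whether the weaker convex lower bound that the same authors proved under a Lipschitz Hessian can be attained. The third is the optimal number of rounds for nonconvex objectives, which to our knowledge was unknown.

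We answer these questions for the problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F=\frac1M\sum_{m=1}^MF_m,\qquad M\ge2 .$$
In each of $R$ rounds, machine $m$ makes $K$ sequential queries to a stochastic gradient oracle for $F_m$. All machines then share everything they have seen. The goal is a point with $\|\nabla F(x)\|\le\epsilon$.

Our main finding is that $K$ local steps replace the smoothness constant $L$ by
$$L_K=\frac{L}{K^2}+\frac{\sqrt{\rho\sigma}}{K^{1/4}}+\tau . \tag{1}$$
Here $\rho$ is the Lipschitz constant of the Hessian, $\sigma^2$ is the gradient variance, and $\tau$ bounds the difference between local and global Hessians. Table 1 compares the resulting bounds. Appendix E discusses related work and the origin of the tools we use.

**Table 1.** Rounds needed to find an $\epsilon$-stationary point when $F_m=F$ and $K\le\epsilon^{-2}$. Logarithms and the remaining parameters are omitted.

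| Algorithm | Uses Lipschitz Hessian | Rounds |
|---|---|---|
| Mini-batch SGD (Ghadimi & Lan, 2013) | No | $\epsilon^{-2}+\epsilon^{-4}/(MK)$ |
| Mini-batch NIGT or variant of Adam⁺ | Yes | $\epsilon^{-2}+\epsilon^{-7/2}/(MK)$ |
| Patitucci et al. (2025), mini-batch | Yes | $\epsilon^{-7/4}+\epsilon^{-7/2}/(MK)$ |
| Patitucci et al. (2025), one machine | Yes | $\epsilon^{-7/2}/K$ |
| **Local⁺ (Theorem 1)** | Yes | $K^{-1/8}\epsilon^{-7/4}+\epsilon^{-7/2}/(MK)$ |
| **Lower bound (Theorem 2)** | Yes | $K^{-1/8}\epsilon^{-7/4}+\epsilon^{-7/2}/(MK)$ |

The paper makes three contributions.

- We show that a proximal step with parameter of order $L_K$ can be computed in polylogarithmically many rounds, to the accuracy of a batch of size $MK$, unless a large decrease of $F$ is found instead (Lemma 1).
- We determine the minimax number of rounds for nonconvex problems in all parameters, up to logarithms (Theorems 1 and 2). In particular, keeping the optimal sample complexity on $M$ machines costs $\widetilde\Theta(M^{1/7}\epsilon^{-3/2})$ rounds, for $M$ between a polylogarithm and $\epsilon^{-7/4}$.
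- We close the convex gap left by Woodworth et al. (2021), again up to logarithms (Theorem 3).

Throughout, $c,C$ are positive absolute constants and $\Pi$ is Euclidean projection. A tilde hides polylogarithmic factors in the parameters. No bound depends on $d$.

## 2 Algorithm and Theoretical Analysis

Local⁺ has two levels. The outer level is a momentum method built from proximal steps. The inner level computes each proximal step by repeatedly halving its residual.

> **Algorithm 1: Local⁺.** Parameters $J,T,\delta,\lambda,r$. Let $\mathcal B$ be the ball of radius $\delta/T$ about $0$. Starting from the origin, run $J$ stages. Each stage starts from the current point $x_0$ with $m_1=0$, and does the following for $t=1,\dots,T$.
>
> 1. Call $\mathrm{Prox}(x_{t-1},\,x_{t-1}+m_t/2)$. If it returns a descent point, end the stage at that point. Otherwise let $w_t$ be its output.
> 2. Let $g_t$ be the mean of $MK$ fresh stochastic gradients at $w_t$.
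> 3. Set $x_t=2w_t-x_{t-1}$ and $m_{t+1}=\Pi_{\mathcal B}(m_t-2g_t/\lambda)$.
>
> Output $\bar w=\frac1T\sum_tw_t$ from a uniformly random stage, or $0$ if that stage ended early.

The inner level calls a routine $\mathrm{Solve}(w,b,\lambda,\theta)$, which runs on machine 1 alone and is constructed in Lemma 3. It works on the quadratic
$$Q(z)=\langle b,z\rangle+\tfrac12\langle z,(\nabla^2F(w)+\lambda I)z\rangle .$$
It returns $z$ with $\|z\|\le r$ and one of two labels. The label *solved* means $\|\nabla Q(z)\|\le\theta$, and the label *descent* means $Q(z)\le-\theta r/2$. Below, $\widehat\nabla F$ is an estimate of $\nabla F$ computed by all machines, with error at most $\nu=6\sigma/\sqrt{MK}$.

> **Algorithm 2: $\mathrm{Prox}(x,y)$.** The constant $C_0$ is given by Lemma 3.
>
> 1. Let $g=\widehat\nabla F(x)$ and $z=\mathrm{Solve}(x,g,0,C_0\rho r^2)$. On *descent*, return the descent point $x+z$. Otherwise set $w=x+z$ and $\gamma=3\lambda r$.
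> 2. While $\gamma\ge8\nu$:
>    - Set $\beta=16\gamma/(\lambda r)$ and $b=\big(\widehat\nabla F(w)+\lambda(w-y)\big)/\beta$.
>    - Let $z=\mathrm{Solve}(w,b,\lambda,\lambda r/64)$.
>    - On *descent*, return the descent point $x\pm z$, with the sign chosen so that $\langle g,\pm z\rangle\le0$.
>    - Otherwise set $w\leftarrow w+\beta z$ and $\gamma\leftarrow\gamma/2$.
> 3. Return $w$.

To move from $w$ to $w^+=w+\beta z$, the local machine works near the extrapolated point $w+(w^+-w)/\beta$. This is the extrapolation of Adam⁺, with a different choice of $\beta$. In Adam⁺, $\beta$ is a preset momentum parameter. Here it is proportional to the current bound $\gamma$ on the residual. The local problem therefore always has a scale above the local noise, and multiplying its solution by $\beta$ shrinks that noise together with the residual.

### 2.1 Adaptive Variance Reduction and Optimal Convergence

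**Assumption 1.** There are $L,\sigma,\rho,\Delta>0$ and $\tau\in[0,L]$ such that, for every $m$:

1. $\nabla F_m$ is $L$-Lipschitz.
2. A query at $x$ returns $g$ with $\mathbb Eg=\nabla F_m(x)$ and $\mathbb E\|g-\nabla F_m(x)\|^2\le\sigma^2$. Each query uses fresh, independent randomness.
3. $\nabla^2F_m$ is $\rho$-Lipschitz in operator norm.
4. $F(0)-\inf F\le\Delta$.
5. $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$ for all $x$.

**Remark.** When $F_m=F$, this is Assumption 1 of Liu et al. (2020), with $\rho$ in place of their $L_H$. We do not assume bounded gradients, smooth sample losses, Hessian-vector products, or a bound on $\nabla F_m-\nabla F$.

**Lemma 1.** *There is an absolute constant $A$ with the following property. Suppose Assumption 1 holds, $r\ge3L_K/\rho$, $\lambda=A\rho r$ and $\|x-y\|\le r$. For any $\zeta\in(0,1)$, $\mathrm{Prox}(x,y)$ can be run in $\widetilde O(1)$ rounds, polylogarithmic also in $1/\zeta$, so that with probability at least $1-\zeta$ it returns either*

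- *(a) a point $w$ with $\|\nabla F(w)+\lambda(w-y)\|\le8\nu$ and $\|w-y\|\le\lambda/(4\rho)$, or*
- *(b) a descent point $x^+$ with $F(x^+)\le F(x)-\rho r^3$.*

**Remark.** In one round, a single machine can measure a gradient only to accuracy $s\approx\sigma/\sqrt K$. The residual in (a) is smaller by a factor of order $\sqrt M$. The middle term of (1) arises as follows. A gradient difference over a distance $r$ measures the action of the Hessian with error $s/r+\rho r$, and the best choice of $r$ gives $\sqrt{\rho s}$.

We state the rates using four dimensionless quantities:
$$N=\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}},\qquad n=\frac{\sigma^2}{\epsilon^2},\qquad q=\frac{L^{1/2}}{(\rho\epsilon)^{1/4}},\qquad \chi=\frac{\tau}{(\rho\epsilon)^{1/2}} .$$

**Theorem 1.** *Suppose Assumption 1 holds and $N\ge1$. Choose*
$$\delta=c\sqrt{\frac\epsilon\rho},\quad J=\Big\lceil\frac{100\Delta}{\delta\epsilon}\Big\rceil,\quad T=\Big\lceil C\Big(1+\frac{L_K^{1/2}}{(\rho\epsilon)^{1/4}}+\frac n{MK}\Big)\Big\rceil,\quad \lambda=T^2\sqrt{\rho\epsilon},\quad r=\frac\lambda{A\rho}.$$
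*With probability at least $2/3$, Local⁺ outputs an $\epsilon$-stationary point. Its number of rounds is*
$$\widetilde O\left(\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}}+\frac{\Delta L_K^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{\Delta\rho^{1/2}\sigma^2}{MK\epsilon^{7/2}}\right).$$

Let $R^\star$ be the least $R$ such that, in every dimension, some randomized $R$-round algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance of Assumption 1.

**Theorem 2.** *Let $N\ge C$ and $q\ge1$, and put*
$$X=\frac qK+\frac n{MK}+\min\Big\{q,\Big(\frac nK\Big)^{1/8},\frac nK\Big\}+\min\{\chi,\sqrt\chi\}.$$
*Then*
$$\frac{c\,(1+NX)}{\log M}\le R^\star\le\widetilde O(1+NX).$$
*The lower bounds for the first three terms of $X$ hold with $F_1=\dots=F_M$.*

**Corollary 1.** *In Theorem 2, let $\tau=0$ and $M\le n/q$. For a suitable $K$, a total of $\widetilde O(Nn)$ gradients and $\widetilde O(N\min\{M^{1/7},q\})$ rounds suffice. Conversely, a successful algorithm with $MKR\le aNn$, where $1\le a\le cM/\log M$, needs $\widetilde\Omega(N\min\{(M/a)^{1/7},q\})$ rounds.*

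**Remarks.**

- The conditions on $N$ and $q$ say only that $\epsilon$ is small enough.
- The three branches of the first minimum in $X$ correspond to mini-batching, Local⁺, and a single machine. When $\tau=0$, the middle branch applies for $n/q^8\le K\le n$. The left endpoint equals $\sigma^2\rho^2/L^4$ and does not grow as $\epsilon\to0$.
- The quantity $Nn=\Delta\rho^{1/2}\sigma^2\epsilon^{-7/2}$ is the optimal sample complexity in the setting of Corollary 1. The corollary therefore gives the communication cost of linear speedup.

### 2.2 A Convex Variant of Local⁺

For convex objectives we replace the outer level by an accelerated proximal method, described in Appendix D.

**Theorem 3.** *Suppose Assumption 1 holds, $F$ is convex, and $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$. The convex variant of Local⁺ outputs $\hat x$ with $\mathbb EF(\hat x)-F(x^\star)\le\epsilon$ in*
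$$\widetilde O\left(1+B\sqrt{\frac{L_K}\epsilon}+\frac{\sigma^2B^2}{MK\epsilon^2}\right)\ \text{rounds.}$$

**Remark.** For $F_m=F$, Woodworth et al. (2021) proved that the worst-case error after $R$ rounds is at least
$$\frac{LB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},LB^2\Big\}+\min\Big\{\frac{LB^2}{R^2},\ \frac{\sqrt{\rho\sigma}B^2}{K^{1/4}R^2},\ \frac{\sigma B}{\sqrt{KR}}\Big\},$$
up to constants and powers of $\log M$. Accelerated mini-batch SGD attains the first branch of the last minimum, and accelerated SGD on one machine attains the third. Theorem 3 attains the middle branch, up to a polylogarithmic factor in the number of rounds. We use their bound only for this comparison.

## 3 Conclusion

Under a Lipschitz Hessian, adaptive extrapolation turns noisy local steps into accurate proximal steps. This gives the optimal number of communication rounds for nonconvex objectives, and for convex objectives on identical machines. The bounds are tight only up to logarithms, and the lower bound uses high dimension. Local⁺ needs the problem parameters, its constants are large, and we have not tested it experimentally. It remains open whether a single-loop, tuning-free method can attain the same rates.

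## A Proof of Lemma 1

In this appendix, $C$ and $C_0$ do not depend on $A$.

**Gradient estimates.** We use the following device of Nemirovski & Yudin (1983). Take $O(\log(1/\zeta))$ independent copies of an estimator with root mean square error at most $\varsigma$. By Chebyshev's and Hoeffding's inequalities, with probability $1-\zeta$ more than half of them are within $2\varsigma$ of the target. Choose a copy that is within $4\varsigma$ of more than half of the copies. Its error is then at most $6\varsigma$.

Thus, in $\widetilde O(1)$ rounds,- machine 1 can estimate $\nabla F_1(x)$ within $s=6\sigma/\sqrt K$, and
- all machines together can estimate $\nabla F(x)$ within $\nu\le s$.

Each routine is called polynomially many times, so we may make all failure probabilities small enough for a union bound. The condition $r\ge3L_K/\rho$ implies
$$\nu\le s\le\rho r^2,\qquad \tau\le\rho r,\qquad L/K^2\le\rho r. \tag{2}$$

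**Stages.** Both levels of Local⁺ use a version of the optimistic online-to-nonconvex conversion (Cutkosky et al., 2023; Patitucci et al., 2025). Let $\Phi$ have a $\rho$-Lipschitz Hessian. Fix a radius $\delta$, a length $T$ and a step size $\eta$. Let $\mathcal B$ be the ball of radius $D=\delta/T$, and let $\mathcal K$ be either $\mathcal B$ or $\mathbb R^d$. From $x_0$ and $m_1=0$, a *stage* with hints $h_t$ computes
$$u_t=\Pi_{\mathcal K}(m_t-\eta h_t),\quad w_t=x_{t-1}+\tfrac12u_t,\quad x_t=x_{t-1}+u_t,\quad m_{t+1}=\Pi_{\mathcal B}(m_t-\eta g_t).$$
Here $g_t=\nabla\Phi(w_t)+\xi_t$ is drawn after $h_t$, and $\xi_t$ has conditional mean zero and variance at most $\varsigma^2$. The stage may be interrupted, on the basis of the past, before any draw of $g_t$. Write $p_t=u_t-m_t$ and $\bar w=\frac1T\sum_tw_t$.

**Lemma 2.** *Suppose $\|\nabla\Phi(w_t)-h_t\|\le\|p_t\|/(4\eta)+e_t$, where $\mathbb Ee_t^2\le\varsigma^2$. If $\mathcal K=\mathbb R^d$, suppose also that $\eta\rho\|p_t\|\le1$ and $5\eta\rho\delta T\le1$. Then there is a random variable $\mathcal E\ge0$ with*
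$$\mathbb E\mathcal E\le C\Big(\frac\delta{\eta T^2}+\rho\delta^2+\frac{\eta T\varsigma^2}\delta\Big)$$
*such that $\Phi(x_t)\le\Phi(x_0)+\delta\mathcal E$ after every completed step. If the stage is not interrupted, then*
$$\Phi(x_T)\le\Phi(x_0)-\delta\|\nabla\Phi(\bar w)\|+\delta\mathcal E. \tag{3}$$

*Proof.* Set $\xi_t=0$ and $e_t=0$ after an interruption. For $u\in\mathcal B$, the two projections and Young's inequality give
$$\begin{aligned}
2\eta\langle g_t,m_{t+1}-u\rangle&\le\|m_t-u\|^2-\|m_{t+1}-u\|^2-\|m_{t+1}-m_t\|^2,\\
2\eta\langle h_t,u_t-m_{t+1}\rangle&\le\|m_{t+1}-m_t\|^2-\|u_t-m_{t+1}\|^2-\|p_t\|^2,\\
2\eta\langle g_t-h_t,u_t-m_{t+1}\rangle&\le\eta^2\|g_t-h_t\|^2+\|u_t-m_{t+1}\|^2.
\end{aligned}$$
We add these and use three more bounds:
$$\begin{aligned}
\tfrac\eta2\|g_t-h_t\|^2&\le\tfrac1{16\eta}\|p_t\|^2+2\eta(e_t^2+\|\xi_t\|^2),\\
-\langle\xi_t,p_t\rangle&\le\tfrac1{16\eta}\|p_t\|^2+4\eta\|\xi_t\|^2,\\
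\Phi(x_t)-\Phi(x_{t-1})-\langle\nabla\Phi(w_t),u_t\rangle&\le\tfrac\rho{24}\|u_t\|^3\le\tfrac\rho6D^3+\tfrac1{6\eta}\|p_t\|^2 .
\end{aligned}$$
The last line is Taylor's theorem at the midpoint $w_t$. It uses $\|u_t\|\le D$ if $\mathcal K=\mathcal B$, and $\eta\rho\|p_t\|\le1$ otherwise. Summing over $i\le t$ yields
$$\begin{aligned}
\Phi(x_t)-\Phi(x_0)-\sum_i\langle\nabla\Phi(w_i),u\rangle\le{}&\frac{D^2}{2\eta}+\frac{\rho\delta^3}6+\eta\sum_i(2e_i^2+6\|\xi_i\|^2)\\
&-\sum_i\langle\xi_i,m_i-u\rangle-\frac1{5\eta}\sum_i\|p_i\|^2 .
\end{aligned}\tag{4}$$
This holds pathwise for all $u\in\mathcal B$. Define
$$\delta\mathcal E=\frac{D^2}{2\eta}+2\rho\delta^3+\eta\sum_{i\le T}(2e_i^2+6\|\xi_i\|^2)+\max_{t\le T}\Big|\sum_{i\le t}\langle\xi_i,m_i\rangle\Big|+D\Big\|\sum_{i\le T}\xi_i\Big\|.$$
By Doob's inequality, the last two terms have total expectation at most $3\delta\varsigma/\sqrt T$. Since $2\varsigma/\sqrt T\le\delta/(\eta T^2)+\eta T\varsigma^2/\delta$, the bound on $\mathbb E\mathcal E$ follows. Taking $u=0$ in (4) gives $\Phi(x_t)\le\Phi(x_0)+\delta\mathcal E$.

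For (3), let $\bar g=\frac1T\sum_t\nabla\Phi(w_t)$ and choose $u$ with $\langle\bar g,u\rangle=-D\|\bar g\|$. Expanding around $\bar w$,
$$\|\nabla\Phi(\bar w)-\bar g\|\le\frac\rho{2T}\sum_t\|w_t-\bar w\|^2\le\frac\rho2\max_t\|w_t-x_0\|^2 .$$
This is at most $\rho\delta^2$ if $\mathcal K=\mathcal B$, and at most $\rho\delta^2+\rho T\sum_t\|p_t\|^2$ otherwise. After multiplication by $\delta$, the extra term is absorbed by the last term of (4). ∎

If $\Phi$ is also $L'$-smooth, we can take $\mathcal K=\mathcal B$, set $1/\eta=2L'+\varsigma T^{3/2}/\delta$, and let $h_t$ be a stochastic gradient at $x_{t-1}+m_t/2$. We call this an *explicit stage*. It makes $2T$ gradient calls, stays within distance $\delta$ of $x_0$, and satisfies (3) with
$$\mathbb E\mathcal E\le C\big(L'\delta/T^2+\rho\delta^2+\varsigma/\sqrt T\big). \tag{5}$$

**Lemma 3.** *There is an absolute constant $C_0\ge6$ with the following property. If (2) holds, $0\le\lambda\le A\rho r$ and $\theta\ge C_0\rho r^2$, then machine 1 can implement $\mathrm{Solve}(w,b,\lambda,\theta)$ in $\widetilde O(1)$ rounds with probability $1-\zeta$.*

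*Proof.* Estimate $\nabla F_1(w)$ by $\hat g$, and define
$$\Phi(z)=F_1(w+z)+\langle b-\hat g,z\rangle+\tfrac\lambda2\|z\|^2 .$$
For $\|z\|\le r$,
$$\|\nabla\Phi(z)-\nabla Q(z)\|\le s+\tau r+\rho r^2/2\le3\rho r^2 .$$
Hence $|\Phi(z)-\Phi(0)-Q(z)|\le3\rho r^3$, and machine 1 can estimate $\nabla Q(z)$ within $4\rho r^2$.

Run an explicit stage on $\Phi$ from $0$, with radius $r$ and length $T=K\lceil\sqrt{1+A}\,\rceil$. Then $(L+\lambda)/T^2\le\rho r$, so (5) gives $\mathbb E\mathcal E\le C\rho r^2$. Let $z'$ be the last point and $\bar z$ the average. By (3) and Markov's inequality, with probability at least $1/2$,
$$Q(z')+r\|\nabla Q(\bar z)\|\le C\rho r^3. \tag{6}$$
Since $Q(z')=\langle\nabla Q(z'/2),z'\rangle$, the left side can be estimated within $8\rho r^3$. Repeat the stage $O(\log(1/\zeta))$ times and keep the run with the smallest estimate. With high probability, this run satisfies (6) with a larger $C$.

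If the estimate of $\|\nabla Q(\bar z)\|$ is at most $\theta-4\rho r^2$, return $\bar z$ as *solved*. Otherwise $\|\nabla Q(\bar z)\|\ge\theta-8\rho r^2$. For large $C_0$, (6) then gives $Q(z')\le-\theta r/2$, and we return $z'$ as *descent*. ∎

*Proof of Lemma 1.* Take $A\ge\max\{2^{14},64C_0\}$, and suppose that all estimates and all calls to Solve succeed. Put $G(w)=\nabla F(w)+\lambda(w-y)$.

If Step 1 reports *descent*, then
$$F(x+z)-F(x)\le Q(z)+\nu r+\rho r^3/6\le-\rho r^3,$$
which is (b). Otherwise $\|\nabla F(w)\|\le(C_0+2)\rho r^2\le\lambda r$ and $\|w-y\|\le2r$. Hence $\|G(w)\|\le3\lambda r$.

We claim that Step 2 maintains $\|G(w)\|\le\gamma$. If a call reports *solved*, then
$$\|G(w+\beta z)\|\le\beta\|\nabla Q(z)\|+\nu+\frac{\rho\beta^2r^2}2\le\frac\gamma4+\frac\gamma8+\frac{384\gamma}A\le\frac\gamma2 ,$$
where we used $\gamma\le3\lambda r$. Each move has length at most $16\gamma/\lambda$. Therefore $\|w-x\|\le97r$ throughout. If the loop finishes, then $\|G(w)\|\le8\nu$ and $\|w-y\|\le98r\le\lambda/(4\rho)$, which is (a).

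Suppose instead that a call in Step 2 reports *descent*, so that $Q(z)\le-\lambda r^2/128$. Since $\|b\|\le(\gamma+\nu)/\beta\le9\lambda r/128$,
$$\langle b,z\rangle+\tfrac\lambda2\|z\|^2\ge-\frac{\|b\|^2}{2\lambda}\ge-\frac{\lambda r^2}{256}.$$
It follows that
$$\tfrac12\langle z,\nabla^2F(w)z\rangle\le-\lambda r^2/256. \tag{7}$$
Replacing $w$ by $x$ changes the left side by at most $49\rho r^3$. With the chosen sign,
$$F(x\pm z)-F(x)\le\nu r-\tfrac A{256}\rho r^3+49\rho r^3+\tfrac16\rho r^3\le-\rho r^3,$$
which is (b). The loop has $O(\log(\lambda r/\nu))$ iterations. ∎

## B Proof of Theorem 1

Rescaling the variable and the objective, we assume here and in Appendix C that $\epsilon=\rho=1$. Then
$$\Delta=N,\qquad\sigma^2=n,\qquad L=q^2,\qquad\tau=\chi .$$
The parameters become $\delta=c$, $\lambda=T^2$ and $r=T^2/A$. For large $C$ we have $r\ge\max\{1,3L_K\}$. Since $\|m_t/2\|\le r$, Lemma 1 applies to every call.

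A stage of Algorithm 1 is a stage in the sense of Lemma 2, with $\mathcal K=\mathbb R^d$ and $\eta=2/\lambda$. To see this, put $y_t=x_{t-1}+m_t/2$ and $h_t=-\lambda(w_t-y_t)$, so that $p_t=2(w_t-y_t)$. Outcome (a) gives $\|\nabla F(w_t)-h_t\|\le8\nu$ and $\eta\|p_t\|\le1$. Also $5\eta\delta T=10\delta/T\le1$. Taking $\varsigma=8\nu$, we obtain
$$\mathbb E\mathcal E\le C\Big(\delta+\delta^2+\frac{\nu^2}{\delta T}\Big)\le\frac1{100},$$
after choosing first $\delta$ small and then the constant in $T$ large.

Make the probability that any call to Prox fails at most $1/10$. For the analysis, stop the run just before the first failed call. Call a stage *bad* if it ends at a descent point, or if it is completed with $\|\nabla F(\bar w)\|>1$. A descent point lowers $F$ by at least $r^3\ge\delta$. By Lemma 2, every stage therefore satisfies
$$F(\text{end})\le F(\text{start})-\delta\,\mathbf 1[\text{bad}]+\delta\mathcal E. \tag{8}$$
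Summing over stages, the expected number of bad stages is at most $N/\delta+J/100\le J/50$. The output is thus $1$-stationary with probability at least $1-\frac1{10}-\frac1{50}$. The number of rounds is $\widetilde O(JT)$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

Theorem 1 gives
$$R^\star\le\widetilde O\Big(N\Big[1+\frac qK+\frac n{MK}+\Big(\frac nK\Big)^{1/8}+\sqrt\chi\Big]\Big). \tag{9}$$
Alternatively, run $J$ explicit stages on $F$, spending one round on each gradient. By (5), length $T=\lceil C(q+n/(MK))\rceil$ gives (8) with $\mathbb E\mathcal E\le1/100$. Hence
$$R^\star\le O\big(N[q+n/(MK)]\big). \tag{10}$$
Suppose $X\ge1$. If $q\le(n/K)^{1/8}$, then (10) is $O(NX)$. Otherwise (9) is $\widetilde O(NX)$.

Now suppose $X<1$, so that $n<K$ and $\chi<1$. Let machine 1 run all $J$ stages as explicit stages of length $\lceil C(q+n)\rceil$. Divide them into groups of $\min\{J,\lfloor1/\chi\rfloor\}$ consecutive stages.

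At the start of each group, estimate $\nabla F$ and $\nabla F_1$ at the current point, each within $\delta$. Call the estimates $\hat g$ and $\hat g_1$. This takes $\widetilde O(1)$ rounds because $n<K$. Run the group on $\Phi=F_1+\langle\hat g-\hat g_1,\cdot\rangle$.

The group stays in a ball of radius $\delta/\chi$, on which $\|\nabla\Phi-\nabla F\|\le3\delta$. Thus (3) holds for $F$ with $\mathcal E+6\delta$ in place of $\mathcal E$. For small $\delta$, the argument following (8) applies. The number of rounds is $\widetilde O(1+N\chi+N(q+n)/K)=\widetilde O(1+NX)$.

### C.2 The hard function

We build a chain of $J$ nonconvex nodes in which consecutive nodes are joined by $k$ convex links. Each link has curvature at most $k^2$ and force at most $k^4$. Hiding such a force for $K$ steps takes variance of order $k^8K$, which is the source of the exponent $1/8$.

Fix smooth functions $h_0,h:\mathbb R\to[0,1]$ that vanish on $[3,\infty)$ and satisfy
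$$h_0=1\text{ on }(-\infty,2],\qquad h=1\text{ on }(-\infty,-1]\cup[1,2],\qquad h(0)=0 .$$
For integers $J,k\ge1$, let $D=Jk$. Put $\omega_j=k^{-1/2}$ if $k$ divides $j$, and $\omega_j=1$ otherwise. With $\psi(y)=k^6\log\cosh(y/k^2)$, define for $z=(z_0,\dots,z_D)$
$$f(z)=\int_{z_0}^\infty h_0+\sum_{i=1}^J\int_{z_{ik}}^\infty h+\sum_{j=1}^D\psi(y_j),\qquad y_j=\omega_{j-1}z_{j-1}-\omega_jz_j .$$
We call $\psi(y_j)$ *link $j$*.

We have $|\psi'|\le k^4$, $|\psi''|\le k^2$ and $|\psi'''|\le1$. The linear map $z\mapsto y$ has norm at most $2$. Hence $f$ has a bounded gradient, is $Ck^2$-smooth, and has a $C$-Lipschitz Hessian. Moreover,
$$f\ge0,\qquad f(0)\le6J,\qquad\langle\nabla f(z),z\rangle\ge-6J. \tag{11}$$
The last bound uses $y\psi'(y)\ge0$, together with $zh(z)\le3$ and $zh_0(z)\le3$.

**Lemma 4.** *If $z_D<2$, then $\|\nabla f(z)\|>c_0:=1/100$.*

*Proof.* Suppose $\|\nabla f(z)\|\le c_0$. Define the tensions $t_j=\psi'(y_j)/\sqrt k$, with $t_0=t_{D+1}=0$. Then
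$$\partial_jf=\sqrt k\,(t_{j+1}-t_j)\ \text{ if }k\nmid j,\qquad \partial_jf=t_{j+1}-t_j-h(z_j)\ \text{ if }k\mid j,$$
with $h_0$ in place of $h$ at $j=0$.

Let block $i$ consist of links $(i-1)k+1,\dots,ik$. By Cauchy–Schwarz, any two tensions in a block differ by at most $c_0$. The drop $z_{(i-1)k}-z_{ik}$ equals the average of $a_j=k^{3/2}y_j$ over the block. Since $t_j=k^{7/2}\tanh(a_j/k^{7/2})$, we have three facts:

- $t_j$ and $a_j$ have the same sign;
- $a_j\ge t_j$ whenever $t_j\ge0$;
- $a_j\ge1$ implies $t_j\ge\tanh1>3/4$.

Let $i$ be the first index with $z_{ik}<2$. We claim that $t_{ik+1}\ge0.7$. If $i=0$, then $t_1\ge1-c_0$. If $i\ge1$ and $z_{ik}\ge1$, the drop in block $i$ is positive and $h(z_{ik})=1$, so $t_{ik+1}\ge1-2c_0$. If $i\ge1$ and $z_{ik}<1$, the drop exceeds $1$, so $t_{ik+1}\ge3/4-2c_0$.

Now let $i\le l<J$ and suppose $t_{lk+1}\ge0.6$. Every tension in block $l+1$ then exceeds $1/2$. Therefore
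$$z_{(l+1)k}\le z_{lk}-\tfrac12,\qquad t_{(l+1)k+1}\ge t_{lk+1}-2c_0+h(z_{(l+1)k}).$$
The tension can decrease only when $z_{(l+1)k}\in(-1,1)$. This happens at most four times, and each time the loss is at most $0.02$. By induction, $t_{lk+1}\ge0.62$ for all $i\le l\le J$. This contradicts $t_{D+1}=0$. ∎

We distribute $f$ among the machines in one of two ways.

- In the *shared* instance, $f_m=f$ for all $m$.
- In the *split* instance, $\lceil M/2\rceil$ machines keep only the odd links and the others keep only the even links. The kept links are multiplied by $M$ divided by the size of the group, a factor of at most $3$. All machines keep the integral terms.

In both cases, $f$ is the average of the $f_m$.

### C.3 Hiding the chain

Let $U$ be a uniformly random $d\times(D+1)$ matrix with orthonormal columns $u_0,\dots,u_D$. Let $G\ge1$ bound every $\|\nabla f_m\|$. Fix a smooth nonincreasing $\phi_0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\phi(x)=\phi_0(\|x\|/B)$ and
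$$F_m(x)=\phi(x)f_m(U^\top x)+(1-\phi(x))\,2G\|x\| .$$
The cutoff adds $O(G/B)$ to the second derivative and $O(k^2/B+G/B^2)$ to the third. For large $B$, independent of $d$, each $F_m$ is therefore $C_1k^2$-smooth with a $C_1$-Lipschitz Hessian, where $C_1\ge1$ is absolute. Also $F\ge0$ and $F(0)\le6J$.

Put $c_1=c_0/6$ and take $B\ge6J/c_1$. We claim that
$$\|\nabla F(x)\|\le c_1\quad\Longrightarrow\quad\|x\|\le2B\ \text{ and }\ \langle u_D,x\rangle\ge2. \tag{12}$$
For $\|x\|\le B$, this is Lemma 4. For $\|x\|>B$, we have $f(U^\top x)\le2G\|x\|$. Hence
$$\nabla F(x)=\phi\,U\nabla f(U^\top x)+\kappa\,x/\|x\|\quad\text{with}\quad\kappa\ge2G(1-\phi).$$
Taking the inner product with $x/\|x\|$ and using (11) gives $\kappa\le2c_1$. Thus $\phi\ge1/2$ and $\|\nabla f(U^\top x)\|\le6c_1=c_0$, so Lemma 4 applies again.

**The oracle.** Fix $p\in(0,1]$ and a small $\alpha>0$. For a query $x$, let $z=U^\top x$. Let $j$ be the last index with $|z_j|>\alpha$, or $-1$ if there is none. In the formula for $\nabla F_m(x)$, evaluate $f_m$ and $\nabla f_m$ at $(z_0,\dots,z_j,0,\dots,0)$ instead of $z$. Because $\psi'(0)=h(0)=0$, the result has the form $v+\theta u_{j+1}$, where

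- $v$ depends on $U$ only through $u_0,\dots,u_j$, and so does $\theta$;
- $|\theta|\le3k^4$;
- $\theta=0$ if $j=D$, or if $j\ge0$ and machine $m$ does not hold link $j+1$.

The remainder $e=\nabla F_m(x)-v-\theta u_{j+1}$ has norm at most $C'\alpha$, where $C'$ does not depend on $\alpha$, $x$ or $d$. The oracle draws independent coins $\xi\sim\mathrm{Ber}(p)$ and $\xi'\sim\mathrm{Ber}(\alpha)$, and returns
$$v+\frac\xi p\,\theta u_{j+1}+\frac{\xi'}\alpha\,e .$$
It is unbiased, and its variance is at most
$$9k^8\,\frac{1-p}p+C'^2\alpha. \tag{13}$$

**Lemma 5.** *Let $\pi=\min\{K,\,MKp,\,2Kp+\log M\}$ for the shared instance. Let $\pi=1$ for the split instance with $p=1$. Suppose $R\le D/(2\pi)$, $\alpha$ is small enough, and $d$ is large enough. Then for every randomized $R$-round algorithm there is a $U$ such that the output satisfies $\|\nabla F\|\le c_1$ with probability less than $2/3$.*

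*Proof.* Give each machine a *level*, initially $1$.

- In the shared instance, a machine's level rises by one after each of its queries with $\xi=1$.
- In the split instance, if a round starts at level $\Lambda$, the machines holding link $\Lambda$ move to level $\Lambda+1$ after their first query.

At the end of each round, all machines take the largest level. Levels are capped at $D+1$. They depend only on the coins.

Define an ideal run by changing the oracle in two ways. Set $\xi'=0$ always, and at level $\Lambda$ choose $j$ only among indices below $\Lambda$. Condition on the coins $\xi$ and on the algorithm's randomness. By induction, everything seen by a machine at level $\Lambda$ is a function of $u_0,\dots,u_{\Lambda-1}$. In the split instance, this uses the fact that no machine holds two consecutive links.

Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Chebyshev's inequality, a query or output $x$ at level $\Lambda$ satisfies
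$$\Pr\big(\|x\|\le2B\text{ and }|\langle u_i,x\rangle|>\alpha\text{ for some }i\ge\Lambda\big)\le\frac{4B^2(D+1)}{\alpha^2(d-D)} .$$
For small $\alpha$ and then large $d$, with probability at least $0.9$ none of these $MKR+1$ events occurs and every coin $\xi'$ is zero. In that case the real and ideal runs coincide, since answers at $\|x\|>2B$ do not depend on $U$. If the final level is also at most $D$, then (12) shows that the output has $\|\nabla F\|>c_1$.

It remains to bound the level. In the split instance it rises by at most one per round. In the shared instance it rises by at most the maximum of $M$ independent $\mathrm{Bin}(K,p)$ variables. The mean of this maximum is at most $K$, at most $MKp$, and at most
$$\log\big(M(1+(e-1)p)^K\big)\le\log M+2Kp .$$
By Markov's inequality, the level reaches $D+1$ with probability at most $R\pi/D\le1/2$. The success probability, averaged over $U$, is therefore at most $0.6$. ∎

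### C.4 Choice of parameters

For $\vartheta\ge1$, put $a=1/c_1$ and $b=2aC_1\vartheta$. Replace $F_m(x)$ by $ab\,F_m(x/b)$, and scale the oracle accordingly. After this change:

- the threshold $c_1$ becomes $1$;
- the Hessians are $1$-Lipschitz;
- the smoothness constant and the Hessian differences are at most $k^2/\vartheta$;
- the initial gap is at most $N$ if $J=\lfloor cN/\vartheta\rfloor$.

For the shared instance, take $\vartheta=1$ and $p=\min\{1,18a^2k^8/n\}$. By (13), the variance is at most $n$ for small $\alpha$. For every integer $1\le k\le q$, Lemma 5 gives
$$R^\star\ge\frac{cNk}{\min\{K,\ MKk^8/n,\ Kk^8/n+\log M\}} .$$
We apply this bound three times.

- Taking $k=\lfloor q\rfloor$ gives $R^\star\ge cNq/K$. In particular, $R^\star\ge1$.
- Taking $k=1$ gives $R^\star\ge cNn/(MK)$. If $n\le K$, it also gives $R^\star\ge cNn/(K\log M)$.
- If $n\ge K$, taking $k=\lfloor\min\{q,(n/K)^{1/8}\}\rfloor$ gives $R^\star\ge cN\min\{q,(n/K)^{1/8}\}/\log M$.

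For the split instance, take $p=1$. The variance is again at most $n$ for small $\alpha$. If $\chi\ge1$, choose $\vartheta=1$ and $k=\lfloor\sqrt\chi\rfloor\le q$, which gives $R^\star\ge cN\sqrt\chi$. If $0<\chi<1$, choose $k=1$ and $\vartheta=1/\chi$, which gives $R^\star\ge cN\chi$. Should this choice make $J=0$, then $N\chi=O(1)$ and $R^\star\ge1$ already suffices.

The largest of these bounds is at least a constant times their sum. This proves Theorem 2. ∎

*Proof of Corollary 1.* Put $\mu=\min\{M^{1/7},q\}$ and $K=\lceil n/(M\mu)\rceil$. Since $M\le n/q$, we have $K\le2n/(M\mu)$. Each of $q/K$, $n/(MK)$ and $\min\{q,(n/K)^{1/8}\}$ is at most $\mu$. Theorem 2 gives $R=\widetilde O(N\mu)$, and hence $MKR=\widetilde O(Nn)$.

Conversely, $MKR\le aNn$ implies $n/K\ge y:=MR/(aN)$. Theorem 2 gives $R/N\ge c\min\{q,y^{1/8},y\}/\log M$. The assumed bound on $a$ excludes the branch $y$. The other two branches give the claim. ∎

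## D Proof of Theorem 3

We use a stochastic form of the accelerated proximal extragradient method of Monteiro & Svaiter (2013). Let $\Phi$ be convex and let $\mathcal V$ be a closed convex set. Put $a_t=t/(2\lambda)$, $S_t=a_1+\dots+a_t$ and $v_0=x_0$. At step $t$, set
$$y_t=\frac{S_{t-1}x_{t-1}+a_tv_{t-1}}{S_t},$$
choose a point $x_t$, and set $v_t=\Pi_{\mathcal V}(v_{t-1}-a_tg_t)$. Here $g_t$ is a fresh unbiased estimate of $\nabla\Phi(x_t)$ with variance at most $\varsigma^2$.

**Lemma 6.** *Suppose $\|\nabla\Phi(x_t)+\lambda(x_t-y_t)\|\le\frac\lambda2\|x_t-y_t\|+e_t$, where $\mathbb Ee_t^2\le\varsigma^2$. Then, for every fixed $u\in\mathcal V$,*
$$\mathbb E\Phi(x_T)-\Phi(u)\le\frac{2\lambda\|x_0-u\|^2}{T^2}+\frac{3T\varsigma^2}{2\lambda}.$$

*Proof.* Let $P_t=S_t(\Phi(x_t)-\Phi(u))+\frac12\|v_t-u\|^2$ and $G=\nabla\Phi(x_t)$. By convexity, step $t$ increases the first term by at most
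$$S_t\langle G,x_t-y_t\rangle+a_t\langle G,v_{t-1}-u\rangle .$$
In expectation over $g_t$, it increases the second term by at most
$$-a_t\langle G,v_{t-1}-u\rangle+\tfrac12a_t^2(\|G\|^2+\varsigma^2).$$
Since $\lambda a_t^2\le S_t$, the sum of these is at most
$$\frac{S_t}{2\lambda}\Big(\|G+\lambda(x_t-y_t)\|^2-\lambda^2\|x_t-y_t\|^2+\varsigma^2\Big)\le\frac{S_t}{2\lambda}(2e_t^2+\varsigma^2).$$
Sum over $t$ and divide by $S_T\ge T^2/(4\lambda)$. ∎

If $\Phi$ is $(\lambda/2)$-smooth, a stochastic gradient step from $y_t$ with step size $1/\lambda$ meets the hypothesis. We call this the *explicit* version.

**Lemma 7.** *Let $F$ be convex, $r\ge3L_K/\rho$ and $\lambda=A\rho r$. Given $y$ and an upper bound on $\|\nabla F(y)\|$, a point $w$ with $\|\nabla F(w)+\lambda(w-y)\|\le8\nu$ can be found in $\widetilde O(1)$ rounds with probability $1-\zeta$.*

*Proof.* Write $\mu=\rho r$ and $\Psi=F+\frac\lambda2\|\cdot-y\|^2$. Let $w^\star$ minimize $\Psi$, and put $V=\Psi-\Psi(w^\star)$.

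We first reach a point with $V=O(\mu r^2)$. At a point $x$, spend one round computing batch means $\hat g$ and $\hat g_1$ for $\nabla F(x)$ and $\nabla F_1(x)$. Define
$$\Phi(z)=F_1(z)+\langle\hat g-\hat g_1,z\rangle+\tfrac\lambda2\|z-y\|^2+\text{const},\qquad\Phi(x)=\Psi(x).$$
This function is convex because $\lambda\ge\tau$. The error $\xi=\nabla\Phi(x)-\nabla\Psi(x)$ satisfies $\mathbb E\|\xi\|^2\le4\sigma^2/K\le\mu^2r^2$. Since $\tau\le\mu$,
$$|\Phi(z)-\Psi(z)|\le\frac{\|\xi\|^2}{2\mu}+\mu\|z-x\|^2\quad\text{for all }z. \tag{14}$$

Let machine 1 run the explicit version on $\Phi$ from $x$, with $\mathcal V=\mathbb R^d$, for $T'=K\lceil\sqrt{1+A}\,\rceil$ steps. Use the parameter $2\mu T'^2\ge2(L+\lambda)$. By Lemma 6, its output $x^+$ satisfies
$$\mathbb E[\Phi(x^+)-\Phi(w^\star)]\le4\mu\|x-w^\star\|^2+\mu r^2 .$$
Apply (14) at $x^+$ and at $w^\star$, and then use strong convexity of $\Psi$:
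$$\begin{aligned}
\mathbb EV(x^+)&\le7\mu\|x-w^\star\|^2+2\mu\,\mathbb E\|x^+-w^\star\|^2+2\mu r^2\\
&\le\tfrac{14}AV(x)+\tfrac4A\,\mathbb EV(x^+)+2\mu r^2 .
\end{aligned}$$
Thus $\mathbb EV(x^+)\le V(x)/2+4\mu r^2$. Start from $y$, where $V(y)\le\|\nabla F(y)\|^2/(2\lambda)$. After logarithmically many iterations, we obtain a point $x$ with $V(x)\le18\mu r^2$ with probability at least $1/2$.

Now call $\mathrm{Solve}\big(x,\widehat\nabla F(x)+\lambda(x-y),\lambda,\lambda r\big)$. A *descent* output would give $\Psi(x+z)\le\Psi(x)-(A/2-2)\mu r^2$, which is impossible when $V(x)\le18\mu r^2$. If *descent* is reported, restart from $y$. With high probability, one of $O(\log(1/\zeta))$ attempts reports *solved*. Then $\|\nabla\Psi(x+z)\|\le\lambda r+2\mu r\le3\lambda r$.

Finally, run Step 2 of Algorithm 2 from $w=x+z$ with $\gamma=3\lambda r$. Convexity rules out (7), so the loop ends with residual at most $8\nu$. ∎

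*Proof of Theorem 3.* Run the scheme of Lemma 6 on $F$ from $0$, with $\mathcal V$ the ball of radius $B$. Compute $x_t$ by Lemma 7, and let $g_t$ be a mean of $MK$ gradients. Choose
$$T=\Big\lceil C\Big(1+B\sqrt{L_K/\epsilon}+B^2\nu^2/\epsilon^2\Big)\Big\rceil,\qquad\lambda=\frac{\epsilon T^2}{8B^2},\qquad r=\frac\lambda{A\rho}.$$
For large $C$ we have $r\ge3L_K/\rho$.

Consider an ideal run in which every failed call is replaced by the exact proximal point. Lemma 6, with $\varsigma=8\nu$, bounds its expected error by $\epsilon/2$.

In the ideal run, $x_t$ is within $8\nu/\lambda$ of the proximal point of $y_t$. The proximal map is nonexpansive and fixes $x^\star$. By induction, all $x_t$ and $y_t$ lie within $B'=2B+8T\nu/\lambda$ of $x^\star$. This supplies the bound $\|\nabla F(y_t)\|\le LB'$ that Lemma 7 requires.

The real algorithm outputs $x_T$ if $\|x_T\|\le B+B'$, and $0$ otherwise. Its output agrees with the ideal run except with probability $T\zeta$, and its error never exceeds $L(2B+B')^2/2$. A polynomially small $\zeta$ makes the expected error at most $\epsilon$. The number of rounds is $\widetilde O(T)$. ∎

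## E Related Work

**Extrapolation and variance reduction.** Averaging at extrapolated points appears in Wang et al. (2017) and Arnold et al. (2019). Cutkosky & Mehta (2020) and Liu et al. (2020) applied it under a Lipschitz Hessian. Lemma 2 adapts the conversion of Cutkosky et al. (2023), who also used implicitly defined hints, as did Jiang et al. (2025). The explicit hint is due to Patitucci et al. (2025). Turning a failure of convexity into descent follows Carmon et al. (2017).

**Local update methods.** Yuan & Ma (2020) and Glasgow et al. (2022) showed that a Lipschitz Hessian improves the guarantees of local SGD and its accelerated form. Their rates do not match the lower bounds discussed here. The closest algorithmic work is Bullins et al. (2021), who solve quadratic subproblems locally but assume a stochastic Hessian-vector oracle. Patel et al. (2022) treat nonconvex problems with a mean-squared smooth oracle that can evaluate one sample at several points.

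Gradient-corrected local subproblems go back to Shamir et al. (2014); see also Karimireddy et al. (2020). Kovalev et al. (2022) combined them with accelerated proximal steps to obtain the $\sqrt\tau$ dependence for noiseless convex problems. Solving for a rescaled residual is the classical idea of iterative refinement in numerical linear algebra. What is new in Lemma 1 is the use of this rescaling to get below the noise level of a bounded-variance gradient oracle.

**Lower bounds.** Our nonconvex nodes are modeled on Carmon et al. (2021). Lengthening a chain by inserting quadratic paths appears in Li et al. (2021). Zhou (2026) used a block chain to prove the sequential $\epsilon^{-7/4}$ bound, and Zhang et al. (2026) extended that bound to randomized algorithms. Revealing a coordinate with small probability is due to Arjevani et al. (2023), and splitting links between machines to Arjevani & Shamir (2015). Links with saturating force and oracles evaluated at truncated points follow the convex construction of Woodworth et al. (2021). Appendix C combines these devices in one nonconvex family that yields every term of Theorem 2.
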